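# A Short Proof of the Bias and Variance Bounds for Tuned and Sample-Split Estimators of a Doubly Robust Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-in and first-order estimators of the expected conditional covariance depend on how two regression functions are smoothed and on which observations are used to fit them. McGrath and Mukherjee quantified this dependence for wavelet estimators in five theorems, covering double, single and no sample splitting. We derive all five from one elementary argument. Each estimator is a signed sum of averages over paths of at most three observations. Paths that visit an observation twice account for all the bias beyond the approximation error, and one lemma shows that their total weight also governs the inflation of the variance. Two fixed distributions and Bessel's inequality give every lower bound. The argument also supplies a variance lower bound under cross-fitting that the original work left open.

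*Keywords:* expected conditional covariance, sample splitting, undersmoothing, second moment method.

## 1. Introduction

Many targets in causal inference and conditional independence testing can be estimated only after two unknown regression functions have been fitted. Double machine learning [2] inserts the fits into a bias-corrected formula, so that their errors enter as a product. When the regressions are rough, this product can still be too large. One remedy is to add higher-order corrections [12]. Another is to keep the estimator simple and to choose the smoothing and the data split with the final target in mind [11].

McGrath and Mukherjee [10] gave a detailed account of the second remedy for the functional
$$\psi(\mathbb P)=\mathbb E_{\mathbb P}[\operatorname{Cov}_{\mathbb P}(A,Y\mid X)].$$
Their main results, Theorems 1–5, determine the worst-case bias and bound the variance of four estimators under three splitting schemes. Their conclusions on when to undersmooth or oversmooth rest on these theorems. The proofs go estimator by estimator and scheme by scheme. They expand products of up to four fitted values and bound each pattern of coinciding indices separately.

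This paper shows that the variance can be bounded without listing those patterns. Its contributions are as follows.

1. We combine Theorems 1–5 of [10] into a single statement, and obtain all of its variance upper bounds from one lemma. The lemma uses only the height of a kernel and its $L^1$ norm.
2. We prove all the lower bounds with two distributions that do not depend on the sample size or the tuning. The variance lower bound holds at every resolution and survives cross-fitting.

Section 2 describes the model and the estimators. Section 3 states the results and relates them to earlier work, and Section 4 discusses their scope. Appendix A lists the standard wavelet facts that we use. Appendices B and C contain the whole proof, which invokes no result of [10].

### 1.1. Notation

We write $x\lesssim y$ or $x=O(y)$ if $|x|\le Cy$, where $C$ depends only on the model constants and the wavelet basis. We write $x\asymp y$ if $x\lesssim y\lesssim x$, and $x_n\ll y_n$ if $x_n/y_n\to0$. Statements that assume a relation $\ll$ hold for all large $n$. Integrals run over $[0,1]^d$, and $\langle g,h\rangle=\int gh$. For resolutions $k_1,k_2$, put $k_{\min}=\min(k_1,k_2)$ and $k_{\max}=\max(k_1,k_2)$.

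## 2. Setup

### 2.1. Motivation and background

The functional $\psi$ is the numerator of a variance-weighted treatment effect [12], and it underlies the conditional independence test of [14]. With $p(x)=\mathbb E(A\mid X=x)$ and $b(x)=\mathbb E(Y\mid X=x)$, it equals $\mathbb E(AY)-\mathbb E[p(X)b(X)]$.

As in [10], the model $\mathcal P_{(\alpha,\beta)}$ consists of the laws of $(X,A,Y)$ for which
$$X\sim\mathrm{Uniform}([0,1]^d),\qquad A,Y\in[C_1,C_2],\qquad p\in H(\alpha,M),\qquad b\in H(\beta,M).$$
The Hölder balls $H(\cdot,M)$ are defined in Appendix A. Throughout,
$$s=(\alpha+\beta)/d.$$
The minimax mean squared error is of order $n^{-1}$ for $s\ge1/2$ and of order $n^{-4s/(1+2s)}$ otherwise [12, 13]. This benchmark plays no role in our proofs.

Lower bounds require a nondegenerate model: if $C_1=C_2=0$, every estimator below is exact. For the lower bounds we therefore adopt the following convention.

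> **(N)** For some $c\in(C_1,C_2)$, the constant function $c$ has Hölder norm less than $M$ for both exponents $\alpha$ and $\beta$.

This holds for every $M>0$ if $C_1<C_2$ and $0\in[C_1,C_2]$. It is implicit in [10]. The least favourable regressions there are nonzero with integral zero, which presupposes the stronger condition $C_1<0<C_2$.

### 2.2. Estimation strategies

#### 2.2.1. Sample splitting

The observations are i.i.d. and are divided into disjoint folds of size $n$. We name folds by their roles: $\mathcal D_p$ is used to fit $p$, $\mathcal D_b$ to fit $b$, and $\mathcal D_e$ to evaluate the fits.

- Under *double sample splitting*, these three folds are distinct.
- Under *single sample splitting*, $\mathcal D_p=\mathcal D_b\ne\mathcal D_e$.
- Under *no sample splitting*, all three coincide.

Two of the estimators also average $AY$ over a fold $\mathcal D_*$. This may be any fold, including one of the three above.

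#### 2.2.2. Estimators of nuisance functions

Let $\Pi_k$ be the orthogonal projection onto the $k$-dimensional wavelet space $V_k$, and let $K_k$ be its kernel. The fits are
$$\hat p_{k_1}(x)=\frac1n\sum_{i\in\mathcal D_p}A_iK_{k_1}(X_i,x),\qquad \hat b_{k_2}(x)=\frac1n\sum_{j\in\mathcal D_b}K_{k_2}(x,X_j)Y_j.$$

#### 2.2.3. Estimators of $\psi(\mathbb P)$

The integral, Monte Carlo and Newey–Robins plug-in estimators and the first-order estimator are, respectively,
$$\begin{aligned}
\hat\psi^{\rm INT}&=\frac1n\sum_{i\in\mathcal D_*}A_iY_i-\int\hat p_{k_1}\hat b_{k_2},\\
\hat\psi^{\rm MC}&=\frac1n\sum_{i\in\mathcal D_*}A_iY_i-\frac1n\sum_{m\in\mathcal D_e}\hat p_{k_1}(X_m)\hat b_{k_2}(X_m),\\
\hat\psi^{\rm NR}&=\frac1n\sum_{m\in\mathcal D_e}A_m\{Y_m-\hat b_k(X_m)\},\\
\hat\psi^{\rm IF}&=\frac1n\sum_{m\in\mathcal D_e}\{A_m-\hat p_{k_1}(X_m)\}\{Y_m-\hat b_{k_2}(X_m)\}.
\end{aligned}$$
Their worst-case bias and variance are denoted by
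$$\mathsf B(\hat\psi)=\sup_{\mathbb P\in\mathcal P_{(\alpha,\beta)}}|\mathbb E_{\mathbb P}\hat\psi-\psi(\mathbb P)|,\qquad \mathsf V(\hat\psi)=\sup_{\mathbb P\in\mathcal P_{(\alpha,\beta)}}\operatorname{Var}_{\mathbb P}(\hat\psi).$$

## 3. Main results

Three quantities describe each estimator. The resolution $\kappa$ determines its approximation error. The factor $\Lambda$ is the cost of its kernels in variance. The quantity $\rho$ measures the reuse of observations. It includes both the nonlinearity bias and the own-observation bias of Newey and Robins [11], and it is the only one of the three that depends on the split.

**Table 1.** The quantities $\kappa$, $\Lambda$ and $\rho$.

| Estimator | $\kappa$ | $\Lambda$ | $\rho$, double | $\rho$, single | $\rho$, no splitting |
|---|---|---|---|---|---|
| INT | $k_{\min}$ | $1+k_{\min}/n$ | $0$ | $k_{\min}/n$ | $k_{\min}/n$ |
| MC | $k_{\min}$ | $(1+k_1/n)(1+k_2/n)$ | $0$ | $k_{\min}/n$ | $k_{\max}/n+k_1k_2/n^2$ |
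| IF | $k_{\max}$ | $(1+k_1/n)(1+k_2/n)$ | $0$ | $k_{\min}/n$ | $k_{\max}/n+k_1k_2/n^2$ |
| NR | $k$ | $1+k/n$ | $0$ | $0$ | $k/n$ |

**Theorem 1.** *In the setting of Section 2, with the notation of Table 1:*

1. *Every estimator, under every splitting scheme, satisfies*
$$\mathsf B(\hat\psi)\lesssim\kappa^{-s}+\rho,\qquad \mathsf V(\hat\psi)\lesssim\frac{\Lambda(1+\rho)}n.$$
2. *The bias bound is sharp: $\mathsf B(\hat\psi)\gtrsim\kappa^{-s}+\rho$. For MC and IF without sample splitting, this is asserted when $k_{\min}\ll n$.*
3. *There is a law $\mathbb P_1\in\mathcal P_{(\alpha,\beta)}$ such that, under double sample splitting and for all $n,k_1,k_2$, both MC and IF satisfy*
$$|\mathbb E_{\mathbb P_1}\hat\psi-\psi(\mathbb P_1)|\gtrsim\kappa^{-s},\qquad \operatorname{Var}_{\mathbb P_1}(\hat\psi)\gtrsim\frac{k_1k_2}{n^3}.$$

The proof is in Appendix B. Its main step concerns the variance, which is a sum over pairs of paths that share an observation. We hold the first path fixed and sum out the second, working from its ends towards the shared observation. Each edge of resolution $k$ costs a factor $1+k/n$, whatever other coincidences occur. What remains is the average absolute weight of the first path, and the bias calculation already shows that this is $O(1+\rho)$.

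The next three subsections recover the theorems of [10] by multiplying out $\Lambda(1+\rho)$. In them, $u=k_{\min}/n$ and $v=k_{\max}/n$, so that $u\le v$.

### 3.1. Double sample splitting

Here $\rho=0$ and $(1+u)(1+v)\asymp1+v+uv$.

**Corollary 1.** *Under double sample splitting,*
$$\mathsf B(\hat\psi^{\rm INT})\asymp\mathsf B(\hat\psi^{\rm MC})\asymp k_{\min}^{-s},\qquad \mathsf B(\hat\psi^{\rm IF})\asymp k_{\max}^{-s},$$
$$\mathsf V(\hat\psi^{\rm INT})\lesssim\frac1n+\frac{k_{\min}}{n^2},\qquad \mathsf V(\hat\psi^{\rm MC}),\ \mathsf V(\hat\psi^{\rm IF})\lesssim\frac1n+\frac{k_{\max}}{n^2}+\frac{k_1k_2}{n^3}.$$

Together with part 3 of Theorem 1, this is Theorem 1 of [10]. The restriction $k_1,k_2\gg n$ in its parts 2b and 3b is not needed.

**Remark 1.** Part 3 also holds for the cross-fit Monte Carlo estimator, which averages $\hat\psi^{\rm MC}$ over all permutations of its three or four folds (Appendix B.2). The worst-case mean squared error of that estimator is therefore at least a constant times
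$$k_{\min}^{-2s}+k_{\min}^2/n^3\gtrsim n^{-3s/(1+s)}.$$
So no tuning makes it minimax when $s<1/2$. Remark 4 of [10] identifies this variance bound as the missing step.

### 3.2. Single sample splitting

Now we use $(1+u)^2(1+v)\asymp1+v+uv+u^2v$.

**Corollary 2** (Theorems 2 and 3 of [10]). *Under single sample splitting,*
$$\mathsf B(\hat\psi^{\rm INT})\asymp\mathsf B(\hat\psi^{\rm MC})\asymp k_{\min}^{-s}+\frac{k_{\min}}n,\qquad \mathsf B(\hat\psi^{\rm IF})\asymp k_{\max}^{-s}+\frac{k_{\min}}n,\qquad \mathsf B(\hat\psi^{\rm NR})\asymp k^{-s},$$
$$\mathsf V(\hat\psi^{\rm INT})\lesssim\frac1n+\frac{k_{\min}}{n^2}+\frac{k_{\min}^2}{n^3},\qquad \mathsf V(\hat\psi^{\rm NR})\lesssim\frac1n+\frac k{n^2},$$
$$\mathsf V(\hat\psi^{\rm MC}),\ \mathsf V(\hat\psi^{\rm IF})\lesssim\frac1n+\frac{k_{\max}}{n^2}+\frac{k_{\min}k_{\max}}{n^3}+\frac{k_{\min}^2k_{\max}}{n^4}.$$

### 3.3. No sample splitting

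For MC and IF we have $\Lambda(1+\rho)\asymp(1+u)^2(1+v)^2\asymp1+v+v^2+uv^2+u^2v^2$.

**Corollary 3** (Theorems 4 and 5 of [10]). *Without sample splitting, $\hat\psi^{\rm INT}$ obeys the bounds of Corollary 2, and*
$$\mathsf B(\hat\psi^{\rm NR})\asymp k^{-s}+\frac kn,\qquad \mathsf V(\hat\psi^{\rm NR})\lesssim\frac1n+\frac k{n^2}+\frac{k^2}{n^3},$$
$$\mathsf V(\hat\psi^{\rm MC}),\ \mathsf V(\hat\psi^{\rm IF})\lesssim\frac1n+\frac{k_{\max}}{n^2}+\frac{k_{\max}^2}{n^3}+\frac{k_{\min}k_{\max}^2}{n^4}+\frac{k_{\min}^2k_{\max}^2}{n^5}.$$
*If $k_{\min}\ll n$, then also*
$$\mathsf B(\hat\psi^{\rm MC})\asymp k_{\min}^{-s}+\frac{k_{\max}}n,\qquad \mathsf B(\hat\psi^{\rm IF})\asymp k_{\max}^{-s}+\frac{k_{\max}}n.$$

The last display appears in [10] under the stronger condition $k_1,k_2\ll n$.

**Remark 2.** As in [10], the upper bounds extend to a known smooth covariate density and to responses with bounded conditional fourth moments. Appendix B.3 gives the changes.

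### 3.4. Comparison with existing results

#### 3.4.1. McGrath and Mukherjee [10]

The rates above are due to [10], which contains the only earlier proof of all of them that we know. That proof occupies Appendices C–G there and draws on nineteen kernel inequalities (Lemmas 2–5 of Appendix J). Several of these concern products of three or four kernels. Our Lemma 1 replaces the variance calculations, and we never integrate more than one kernel at a time in an upper bound.

The variance lower bound in [10] isolates a leading term and shows that the others are negligible. We use orthogonality, so there are no other terms to control.

Three ideas are retained from [10]: writing the approximation bias through projections, saturating it with an extremal wavelet series, and using constant regressions to expose the bias from reused observations.

#### 3.4.2. Other related work

Newey and Robins [11] identified the two biases caused by reuse for spline estimators, and Fisher and Fisher [5] gave a corresponding lower bound. McClean et al. [9] analyse the doubly split first-order estimator through the covariance of fitted values at two test points. Their Appendix H applies this method to wavelets. Their expansion relies on independent training folds, so it does not cover Corollaries 2 and 3.

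Our tools are classical. Restricting a variance to overlapping tuples goes back to Hoeffding [7]. Fixing one tuple and summing over those that meet it is the usual form of the second moment method [1, Section 4.3]. Our variance lower bound keeps one layer of the Hoeffding, or ANOVA, decomposition [4]. Liu et al. [8] also encode products of projection kernels by graphs, in order to study higher-order estimators with $k=o(n)$.

## 4. Discussion

Sample splitting enters Theorem 1 only by ruling out certain repeated indices within a single path. The repetitions it permits add $\rho$ to the bias bound and multiply the variance bound by $1+\rho$. This is why the three schemes need no separate variance analyses.

Lemma 1 does not use orthogonality, so it applies equally to convolution kernels. The exact bias formula does depend on having nested projections. Our lower bounds concern the uniform design of the main theorems in [10]. We have not treated the supplementary results there on an estimated covariate density.

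## Appendix A. Wavelet bases and Hölder spaces

We use the basis of [10], namely tensor-product Cohen–Daubechies–Vial wavelets on $[0,1]^d$ with regularity exceeding $\alpha$ and $\beta$. Resolutions have the form $k=2^{ld}$ with $l\ge l_0\ge1$, so $k\ge2$. The following facts are standard ([3]; [6, Section 4.3]).

- **(W1)** The spaces $V_k$ are nested, contain the constants and have dense union in $L^2$. Also $\dim V_k=k$.
- **(W2)** The kernel $K_k$ is symmetric, satisfies $|K_k|\lesssim k$, and vanishes when $\|x-y\|>Ck^{-1/d}$.
- **(W3)** The orthogonal complement of $V_{2^{ld}}$ in $V_{2^{(l+1)d}}$ has an orthonormal basis of $(2^d-1)2^{ld}$ continuous functions $\Psi_{l\nu}$, with $\sup_x\sum_\nu|\Psi_{l\nu}(x)|\lesssim2^{ld/2}$.

By (W1),
$$\int K_{k_1}(x,z)K_{k_2}(z,y)\,dz=K_{k_{\min}}(x,y),\qquad \int K_k(x,y)\,dy=1,\qquad \int K_k(x,x)\,dx=k.\tag{1}$$
By (W2), uniformly in $x$,
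$$\int|K_k(x,y)|\,dy\lesssim1,\qquad \int K_k(x,y)^2\,dy\gtrsim k.\tag{2}$$
The second bound is the Cauchy–Schwarz inequality applied to $\int K_k(x,y)\,dy=1$, whose integrand is supported on a set of measure $O(1/k)$.

Let $\Phi_\nu$ be the scaling functions at level $l_0$. The ball $H(\gamma,M)$ consists of the continuous functions $g$ with
$$\|g\|_{(\gamma)}:=2^{l_0(\gamma+d/2)}\max_\nu|\langle g,\Phi_\nu\rangle|+\sup_{l\ge l_0,\,\nu}2^{l(\gamma+d/2)}|\langle g,\Psi_{l\nu}\rangle|\le M.$$
Put $\Pi_k^\perp=\mathrm{id}-\Pi_k$ and $c_*=(2^d-1)/(1-2^{-\alpha-\beta})$. Parseval's identity and a geometric sum give
$$\langle g,\Pi_k^\perp h\rangle=\sum_{l:\,2^{ld}\ge k}\sum_\nu\langle g,\Psi_{l\nu}\rangle\langle h,\Psi_{l\nu}\rangle,\qquad |\langle g,\Pi_k^\perp h\rangle|\le c_*\|g\|_{(\alpha)}\|h\|_{(\beta)}\,k^{-s}.\tag{3}$$

## Appendix B. Proof of Theorem 1

For folds $\mathcal D,\mathcal D'$, define
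$$U(\mathcal D)=\frac1n\sum_{i\in\mathcal D}A_iY_i,\qquad Q_k(\mathcal D,\mathcal D')=\frac1{n^2}\sum_{i\in\mathcal D,\,j\in\mathcal D'}A_iK_k(X_i,X_j)Y_j,$$
$$T=\frac1{n^3}\sum_{i\in\mathcal D_p,\,m\in\mathcal D_e,\,j\in\mathcal D_b}A_iK_{k_1}(X_i,X_m)K_{k_2}(X_m,X_j)Y_j.$$
Substituting the fits, and using the first identity in (1) for INT, gives
$$\begin{aligned}
\hat\psi^{\rm INT}&=U(\mathcal D_*)-Q_{k_{\min}}(\mathcal D_p,\mathcal D_b),\\
\hat\psi^{\rm MC}&=U(\mathcal D_*)-T,\\
\hat\psi^{\rm NR}&=U(\mathcal D_e)-Q_k(\mathcal D_e,\mathcal D_b),\\
\hat\psi^{\rm IF}&=U(\mathcal D_e)-Q_{k_1}(\mathcal D_p,\mathcal D_e)-Q_{k_2}(\mathcal D_e,\mathcal D_b)+T.
\end{aligned}\tag{4}$$

The statistics $U$, $Q_k$ and $T$ have a common form. Say that a kernel $L$ has *height* $a\ge1$ if, uniformly in $x$ and $y$,
$$|L(x,y)|\lesssim a,\qquad \mathbb E|L(x,X)|+\mathbb E|L(X,y)|\lesssim1.\tag{5}$$
By (W2) and (2), $K_k$ has height $k$. A *chain* of length $r\in\{0,1,2\}$ is a statistic
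$$S=\frac1{n^{r+1}}\sum_IA_{i_0}G_IY_{i_r},\qquad G_I=\prod_{t=1}^rL_t(X_{i_{t-1}},X_{i_t}).$$
Here each coordinate of $I=(i_0,\dots,i_r)$ ranges over a prescribed fold, and $L_t$ has height $a_t$.

Call $I$ *tied* if it repeats an index, and put
$$R(S)=\frac1{n^{r+1}}\sum_{I\text{ tied}}\bigl(1+\mathbb E|G_I|\bigr).$$
If $I$ is untied, integrating out $X_{i_r},\dots,X_{i_1}$ in turn gives $\mathbb E|G_I|\lesssim1$. Hence
$$\frac1{n^{r+1}}\sum_I\mathbb E|G_I|\lesssim1+R(S).\tag{6}$$

### B.1. Proof of the upper bounds

Fix $\mathbb P\in\mathcal P_{(\alpha,\beta)}$. We first check that
$$R(S)\lesssim\rho\quad\text{for each chain }S\text{ in the representation (4) of an estimator.}\tag{7}$$
The chain $U$ has no ties, and neither does $Q_k$ on two different folds. On a single fold, $Q_k$ has $n$ tied pairs, so $R(Q_k)\lesssim k/n$. The ties of $T$ are listed in Table 2, whose last column is used in Appendix B.2.

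**Table 2.** The tied triples $I=(i,m,j)$ of $T$.

| Tie | Occurs under | Fraction of triples | Bound on $\mathbb E\lvert G_I\rvert$ | $\mathbb E G_I$ |
|---|---|---|---|---|
| $i=j\ne m$ | single or no splitting | $1/n$ or $(n-1)/n^2$, respectively | $O(k_{\min})$ | $k_{\min}$ |
| $i=m\ne j$ | no splitting | $(n-1)/n^2$ | $O(k_1)$ | $k_1$ |
| $j=m\ne i$ | no splitting | $(n-1)/n^2$ | $O(k_2)$ | $k_2$ |
| $i=m=j$ | no splitting | $1/n^2$ | $O(k_1k_2)$ | $O(k_1k_2)$ |

In each of the first three rows, bound the kernel of the indicated resolution by its height and integrate the other, using (5). In the last row, bound both kernels by their heights. The exact means in the last column follow from (1). Adding the rows that occur and comparing with Table 1 proves (7).

**Bounding the bias.** Let $\theta(S)$ be the mean of a summand of $S$ evaluated at $r+1$ independent observations. Every untied summand has this mean, and $|\theta(S)|\lesssim1$. Therefore $|\mathbb ES-\theta(S)|\lesssim R(S)$.

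Writing $\tau(k)=\langle p,\Pi_k^\perp b\rangle$, we have
$$\theta(U)=\psi+\langle p,b\rangle,\qquad \theta(Q_k)=\langle p,b\rangle-\tau(k),\qquad \theta(T)=\langle\Pi_{k_1}p,\Pi_{k_2}b\rangle=\langle p,b\rangle-\tau(k_{\min}).$$
Insert these into (4), and note for IF that $\tau(k_1)+\tau(k_2)-\tau(k_{\min})=\tau(k_{\max})$. In every case,
$$\mathbb E\hat\psi-\psi=\tau(\kappa)+O(\rho).\tag{8}$$
The bias bound follows, since $|\tau(\kappa)|\le c_*M^2\kappa^{-s}$ by (3).

**Bounding the variance.** Lemma 1 in Appendix C states that every chain satisfies
$$\operatorname{Var}(S)\lesssim\frac{1+R(S)}n\prod_{t=1}^r\Bigl(1+\frac{a_t}n\Bigr).$$
For each chain in (4), the product is at most $\Lambda$, and $R(S)\lesssim\rho$ by (7). Each estimator is a signed sum of at most four chains, so part 1 follows. $\square$

### B.2. Proof of the lower bounds

Condition (N) is open in $c$, so we may take $c\ne0$. Fix $0<\sigma\le|c|/2$ with $[c-2\sigma,c+2\sigma]\subset[C_1,C_2]$. For $\gamma\in\{\alpha,\beta\}$, the series
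$$g_\gamma=\sum_{l\ge l_0}\sum_\nu2^{-l(\gamma+d/2)}\Psi_{l\nu}$$
converges uniformly by (W3), and $\|g_\gamma\|_{(\gamma)}=1$. Fix $\varepsilon>0$ so small that $c+\varepsilon g_\gamma\in H(\gamma,M)$ and $\varepsilon\sup|g_\gamma|\le\sigma$ for both values of $\gamma$.

Let $\xi,\eta$ be independent uniform signs, independent of the uniform covariate $X$. The following two laws belong to $\mathcal P_{(\alpha,\beta)}$:
$$\begin{aligned}
\mathbb P_0:&\quad A=c+\sigma\xi,&&Y=c-\sigma\xi;\\
\mathbb P_1:&\quad A=c+\varepsilon g_\alpha(X)+\sigma\xi,&&Y=c+\varepsilon g_\beta(X)+\sigma\eta.
\end{aligned}$$
Under $\mathbb P_1$, the identity in (3) gives $\tau(k)=c_*\varepsilon^2k^{-s}$. Thus (8) reads
$$\mathbb E_{\mathbb P_1}\hat\psi-\psi(\mathbb P_1)=c_*\varepsilon^2\kappa^{-s}+O(\rho).\tag{9}$$

**Bounding the bias.** When $\rho=0$, (9) proves the bias claims in parts 2 and 3. In general it gives $\kappa^{-s}\lesssim\mathsf B(\hat\psi)+\rho$. It therefore suffices to show that the absolute bias under $\mathbb P_0$ is $\gtrsim\rho$.

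Under $\mathbb P_0$ the responses are independent of the covariates. The mean of $A_iY_j$ is $c^2$ if $i\ne j$, and is $q:=c^2-\sigma^2$ if $i=j$. Hence $\mathbb EU=q=\psi+c^2$, and every untied summand of $Q_k$ or $T$ has mean $c^2$. By (1),
$$\delta(k):=\mathbb EQ_k(\mathcal D,\mathcal D)-c^2=\frac{qk-c^2}n\ge\frac{c^2k}{4n},$$
where we used $q\ge3c^2/4$ and $k\ge2$.

By (4), INT has bias $-\delta(k_{\min})$ under single or no splitting, and NR has bias $-\delta(k)$ under no splitting. Under single splitting, Table 2 gives $\mathbb ET-c^2=\delta(k_{\min})$. So MC and IF then have biases $-\delta(k_{\min})$ and $\delta(k_{\min})$. Each of these has absolute value $\gtrsim\rho$.

It remains to treat MC and IF without splitting. Table 2 and (4) give
$$\begin{aligned}
\psi-\mathbb E\hat\psi^{\rm MC}&=\mathbb ET-c^2=\delta(k_{\min})+\frac{c^2(k_1+k_2-2)}n+O\Bigl(\frac{k_1k_2}{n^2}\Bigr),\\
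\mathbb E\hat\psi^{\rm IF}-\psi&=\mathbb ET-c^2-\delta(k_1)-\delta(k_2)=\delta(k_{\min})+\frac{\sigma^2(k_1+k_2)}n+O\Bigl(\frac{k_1k_2}{n^2}\Bigr).
\end{aligned}$$
Both are at least $(\sigma^2-Ck_{\min}/n)\,k_{\max}/n$, which is $\gtrsim\rho$ when $k_{\min}\ll n$. This proves part 2.

**Bounding the variance.** Consider MC or IF under double splitting and the law $\mathbb P_1$. By (4),
$$\hat\psi=\sum_{i,j}w_{ij}A_iY_j,$$
where the weights depend only on the collection $\mathbf X$ of all covariates. Given $\mathbf X$, the variables $\xi_i\eta_j$ are centred and orthonormal, and $\mathbb E(\hat\psi\,\xi_i\eta_j\mid\mathbf X)=\sigma^2w_{ij}$. Bessel's inequality yields
$$\operatorname{Var}(\hat\psi)\ge\mathbb E\operatorname{Var}(\hat\psi\mid\mathbf X)\ge\sigma^4\sum_{i\in\mathcal D_p,\,j\in\mathcal D_b}\mathbb Ew_{ij}^2.\tag{10}$$
For these $n^2$ pairs only $T$ contributes to the weight, so
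$$w_{ij}=\pm\frac1{n^3}\sum_{m\in\mathcal D_e}K_{k_1}(X_i,X_m)K_{k_2}(X_m,X_j).\tag{11}$$
Given $X_i$ and $X_j$, the summands are i.i.d., so the cross terms in $\mathbb Ew_{ij}^2$ are nonnegative. Dropping them and applying (2),
$$\mathbb Ew_{ij}^2\ge\frac1{n^5}\int\Bigl(\int K_{k_1}(x,z)^2\,dx\Bigr)\Bigl(\int K_{k_2}(z,y)^2\,dy\Bigr)dz\gtrsim\frac{k_1k_2}{n^5}.$$
With (10), this proves part 3 and completes the proof of Theorem 1. $\square$

For Remark 1, average $\hat\psi^{\rm MC}$ over all permutations of $N\in\{3,4\}$ folds. The bias is unchanged. For $i$ and $j$ in two fixed distinct folds, (11) acquires the factor $1/\{N(N-1)(N-2)\}$, and $m$ now ranges over all the other folds. The last step above then applies as written.

### B.3. Proof of Remark 2

The upper bounds use the boundedness of the responses only to remove them from expectations of one summand or of a product of two summands. Such an expression contains at most four response factors. By conditioning on $\mathbf X$ and using Hölder's inequality, uniform bounds on $\mathbb E(A^4\mid X)$ and $\mathbb E(Y^4\mid X)$ suffice.

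Now let $X$ have a known density $f$ that is bounded away from zero and has finite norms $\|f\|_{(\alpha)}$ and $\|f\|_{(\beta)}$. Following [10], divide each training summand by $f$ at its covariate, and use $\int\hat p_{k_1}\hat b_{k_2}f$ in INT. The kernels in (4) become $K_{k_1}(x,y)/f(x)$ and $K_{k_2}(x,y)/f(y)$, with $k_2=k$ for NR. For INT the kernel is
$$\frac1{f(x)f(y)}\int K_{k_1}(x,z)f(z)K_{k_2}(z,y)\,dz.$$
By (W2) and (2), these three kernels have heights $k_1$, $k_2$ and $k_{\min}$. Hence (7) and the variance bounds are unchanged.

The term $\tau(\kappa)$ in (8) becomes
$$\begin{cases}
\langle fp,\Pi_k^\perp b\rangle&\text{for NR},\\
\langle\Pi_{k_1}^\perp p,fb\rangle+\langle f\Pi_{k_1}p,\Pi_{k_2}^\perp b\rangle&\text{for INT and MC},\\
\langle f\Pi_{k_1}^\perp p,\Pi_{k_2}^\perp b\rangle=\langle\Pi_{k_1}^\perp p,f\Pi_{k_2}^\perp b\rangle&\text{for IF}.
\end{cases}$$
Neither $\Pi_k$ nor $\Pi_k^\perp$ increases $\|\cdot\|_{(\gamma)}$. This norm is equivalent to the Hölder–Zygmund norm [6, Section 4.3], and so it satisfies $\|gh\|_{(\gamma)}\lesssim\|g\|_{(\gamma)}\|h\|_{(\gamma)}$ for $\gamma\in\{\alpha,\beta\}$ [15, Section 2.8.3]. Thus (3) bounds each expression by $O(\kappa^{-s})$. For IF, use the first form if $k_2\ge k_1$ and the second otherwise. $\square$

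## Appendix C. Technical lemma

**Lemma 1.** *Let $S$ be a chain of length $r\le2$ whose kernels have heights $a_1,\dots,a_r$, and put $\Lambda_S=\prod_{t=1}^r(1+a_t/n)$. Then*
$$\operatorname{Var}(S)\lesssim\frac{\Lambda_S\{1+R(S)\}}n.$$

*Proof.* Let $F$ be a set of at most five indices, let $i\in F$, and let $Z\ge0$ be a function of $(X_m)_{m\in F}$. For any fold $\mathcal D$ and any kernel $L$ of height $a$,
$$\sum_{j\in\mathcal D}\mathbb E\bigl[Z\,|L(X_i,X_j)|\bigr]\lesssim(n+a)\,\mathbb EZ.\tag{12}$$
Indeed, if $j\notin F$, then $X_j$ is independent of $(Z,X_i)$, and the term is $O(\mathbb EZ)$ by (5). There are at most five other terms, and each is $O(a\,\mathbb EZ)$. The same bound holds with $L(X_j,X_i)$.

Fix a tuple $I$ and set $Z_I=|G_I|+\mathbb E|G_I|$. Write $J\sim I$ if the tuple $J=(j_0,\dots,j_r)$ shares an index with $I$. If $J\not\sim I$, the summands of $S$ indexed by $I$ and $J$ are independent. If $J\sim I$, the absolute value of their covariance is at most a constant times
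$$\mathbb E|G_IG_J|+\mathbb E|G_I|\,\mathbb E|G_J|=\mathbb E\bigl[Z_I|G_J|\bigr].$$

Every $J\sim I$ satisfies $j_t=i_{t'}$ for one of at most nine pairs of positions $(t,t')$. Fix such a pair. View the positions $0,\dots,r$ of $J$ as a path whose edges are the factors of $G_J$, with position $t$ pinned to the index $i_{t'}$.

As long as the path has an edge, it has an end other than $t$. Only one factor of $G_J$ involves that position. Sum over its index by (12), taking $Z$ to be $Z_I$ times the absolute values of the other remaining factors. The set $F$ consists of the indices of $I$ and those at the other remaining positions of $J$, so $|F|\le3+2$. This removes one edge and leaves a shorter path containing $t$.

After $r$ such steps only $\mathbb EZ_I=2\,\mathbb E|G_I|$ remains. Adding over the pairs $(t,t')$ gives
$$\sum_{J\sim I}\mathbb E\bigl[Z_I|G_J|\bigr]\lesssim n^r\Lambda_S\,\mathbb E|G_I|.$$
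Finally, sum over $I$, divide by $n^{2r+2}$ and apply (6):
$$\operatorname{Var}(S)\lesssim\frac{\Lambda_S}n\cdot\frac1{n^{r+1}}\sum_I\mathbb E|G_I|\lesssim\frac{\Lambda_S\{1+R(S)\}}n.\qquad\square$$
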